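# ReLU Networks Are Within a Logarithm of Every Rotation-Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

By choosing the activation function, one can give a wide network any dot-product kernel with nonnegative Taylor coefficients. We determine how much this freedom is worth. Suppose that any infinitely wide fully-connected network, in the kernel regime and on normalized data, reaches some test error in $T$ steps of stochastic gradient descent. We prove that a sum of ordinary ReLU networks of different depths reaches the same error, up to $\varepsilon$, in $O(\varepsilon^{-2}T\log(T/\varepsilon))$ steps. The constant is absolute, the data distribution is arbitrary, and the depths are read off from the competing kernel. Unless $T/\varepsilon$ is exponential in the input dimension, the same bound holds against every rotation-invariant kernel, and against arbitrary kernels on average over the orientation of the data. We also construct tasks on which a designed activation function beats every such ReLU network by a factor of order $\log T$, so the logarithm is sharp.

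## 1 Introduction

An infinitely wide network trained in the kernel regime is a kernel method, governed by its neural tangent kernel (NTK) [2, 3]. Simon, Anand and DeWeese [1] ran this correspondence backwards. On normalized data, the kernels of fully-connected networks (FCNs) are the power series with nonnegative coefficients, and a single hidden layer with the right activation function realizes any of them. They proposed to design networks by optimizing the kernel first and finding the activation function afterwards.

When they tried this on CIFAR-10, the optimized kernel reached 49.73% accuracy, while the ReLU kernel of the best depth reached 49.50%. They remarked on how close to optimal ReLU turned out to be. Whether this is an accident of one dataset decides the value of the whole program, and it leads to three questions:

1. How much faster than ReLU can a designed activation function learn, on the task most favorable to it?
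2. Could a kernel that no FCN realizes do substantially better?
3. What does depth contribute, given that ReLU kernels of all depths have essentially the same function space [5, 6]?

*We show that the largest possible speedup is logarithmic, that kernels beyond the reach of FCNs do no better in high dimension unless they exploit the orientation of the data, and that tuning depth is what lets ReLU keep up.*

### 1.1 Summary of Contributions

We first show that the energy of a signed measure on the sphere cannot concentrate in a narrow band of harmonic degrees (Proposition 1). We then relate harmonic degrees to Taylor degrees (Proposition 2) and show that a ReLU network of depth $L$ covers all Taylor degrees of order $L^2$ (Proposition 3).

Together these give our main result (Theorem 1). The unit ball of any rotation-invariant kernel is uniformly $\varepsilon$-approximated by a ReLU kernel at squared norm $O(\log(1/\varepsilon))$. For FCN kernels this holds in every dimension, and for other kernels it holds once the dimension exceeds $C\log(1/\varepsilon)$. Theorem 2 converts this into a statement about learning.

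Finally, we give explicit tasks showing that the logarithm is necessary (Theorem 3), and that large depth and the use of several depths are necessary too (Proposition 4).

### 1.2 Related work

The correspondence between activation functions and power series is due to Daniely, Frostig and Singer [4]. Bietti and Bach [5] and Chen and Xu [6] identified the function space of ReLU NTKs, and Holzmüller and Schölpple [7] treated many other activations. These results identify spaces up to equivalence of norms, with constants that depend on the kernels. They do not bound the gain from optimizing over kernels.

We know of two close precedents for the near-optimality of particular kernels. Ghorbani et al. [8] showed that generic dot-product kernels are asymptotically optimal among rotation-invariant ones, for uniform inputs and a sample size between consecutive fixed powers of the dimension. Daniely, Linial and Shalev-Shwartz [9] showed that a known kernel is optimal up to logarithms for one problem, large-margin halfspaces. Our comparison holds for every input distribution and every target. From [9] we borrow two ideas: averaging a kernel over rotations, and reducing to polynomials of logarithmic degree. Their polynomials are in an input coordinate, whereas ours are in the harmonic degree.

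Kernels with slowly decaying coefficients have been used to cover many targets at once by comparing series term by term [10, 11]. Against all normalized kernels of degree at most $D$, such a comparison must lose a factor of at least $D$. Corollary 1 loses only $O(\log D\cdot\log(1/\varepsilon))$.

Murray et al. [12] study NTK power series, Liang and Tran-Bach [13] relate deep kernels to branching processes, and Hayou et al. [14] give large-depth asymptotics. Proposition 3 is a technical estimate in this line, based on a local form of a limit law of the type found by Slack [15]. Our analysis of gradient descent is the classical one [16].

## 2 Theoretical Results

### 2.1 Notation

**Assumption 1.** Inputs lie on the unit sphere $S^{d-1}\subset\mathbb R^d$, and labels lie in $[-1,1]$.

A *task* is any distribution of pairs $(x,y)$. The test error of $f$ is $\mathcal E(f)=\mathbb E(f(x)-y)^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

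A *kernel* is a continuous positive semidefinite function on the sphere, scaled so that $K(x,x)\le1$. It is *invariant* if it depends only on $\xi=x\cdot x'$. It is an *FCN kernel* if $K=\sum_k a_k\xi^k$ with all $a_k\ge0$. By [1], this includes the Gaussian process kernels and NTKs of wide FCNs of every depth and activation function.

We write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space. Throughout, $\nu$ is a finitely supported signed measure with total variation $\|\nu\|$, and
$$\nu(f)=\int f\,d\nu,\qquad K[\nu]=\iint K\,d\nu\,d\nu\ge0 .$$
We use the standard characterization [17]
$$\|f\|_K^2\le B\iff \nu(f)^2\le B\,K[\nu]\ \text{ for all }\nu. \tag{1}$$

**Training.** With its initial output subtracted, a wide network trained by stochastic gradient descent (SGD) evolves as
$$f_0=0,\qquad f_{t+1}=f_t+\eta\, r_t\,K(x_t,\cdot),\qquad r_t=y_t-f_t(x_t).$$
We take $0<\eta\le1$. One step increases $\|f_t\|_K^2$ by at most $\eta(2r_tf_t(x_t)+r_t^2)=\eta(y_t^2-f_t(x_t)^2)\le1$. Hence, however the examples are ordered or reused,
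$$\|f_T\|_K^2\le T. \tag{2}$$
The same holds for averages of iterates. Ridge regression on $n$ points obeys this bound with $T=n/(\lambda+\lambda_{\min})$, where $\lambda\geq 0$ is the ridge and $\lambda_{\min}$ is the least eigenvalue of the Gram matrix. We will compete with the entire ball (2).

**ReLU kernels.** The layer map of $\sqrt2\max(0,z)$ is [20]
$$\kappa(\xi)=\frac{\sqrt{1-\xi^2}+(\pi-\arccos\xi)\,\xi}{\pi}.$$
Let $\kappa_l$ be its $l$-th iterate, with $\kappa_0=\xi$. The normalized NTK of a plain ReLU network with $L\geq 1$ hidden layers and no biases is [2, 3]
$$R_L=\frac1{L+1}\sum_{l=0}^L\kappa_l\prod_{r=l}^{L-1}\kappa'(\kappa_r). \tag{3}$$
A *ReLU kernel* is a finite sum $R=\sum_Lw_LR_L$ with $w_L\ge0$ and $\sum_L w_L\le1$. It is the NTK of a network with parallel branches: independently initialized plain ReLU networks, whose outputs are multiplied by $\sqrt{w_L/(L+1)}$ and added.

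**Harmonics.** For $d\ge3$, let $P_k$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, with $P_k(1)=1$. Each $P_k$ is a kernel, and every invariant kernel equals $\sum_k b_kP_k$ with $b_k\ge0$ and $\sum_k b_k\le1$ [18].

The polynomial $P_k$ has the parity of $k$, has $k$ simple zeros in $(-1,1)$, and satisfies [19]
$$\xi P_k=p_kP_{k+1}+q_kP_{k-1},\qquad p_k=\frac{k+d-2}{2k+d-2},\quad q_k=1-p_k, \tag{4}$$
$$(1-\xi^2)P_k''-(d-1)\xi P_k'+(d-1)J_kP_k=0,\qquad J_k=P_k'(1)=\frac{k(k+d-2)}{d-1}, \tag{5}$$
$$P_k(\xi)=\mathbb E\big(\xi+\mathrm iZ\sqrt{1-\xi^2}\big)^k . \tag{6}$$
Here $Z$ is one coordinate of a uniform point of $S^{d-2}$, so $\mathbb Ee^{tZ}\le e^{t^2/(2(d-1))}$.

### 2.2 Three estimates

The first estimate is the heart of the argument. It says that a kernel gains little by singling out one degree, because the neighboring degrees detect almost everything that degree does.

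**Proposition 1.** If $0<\varepsilon\le\frac12$ and $d\ge C\log(1/\varepsilon)$, then for all $k\ge1$ and all $\nu$,
$$P_k[\nu]\le\frac{C\log(1/\varepsilon)}{k}\sum_{k/2\le m\le3k/2}P_m[\nu]+\varepsilon^2\|\nu\|^2 .$$

**Proof.** *Step 1: decay away from $\xi=1$.* We claim that for an absolute $c_0>0$ and all $d\ge16$, $m\ge1$ and $\xi\in[0,1]$,
$$|P_m(\xi)|\le\exp\big(-\min\{J_m(1-\xi),\ c_0m,\ c_0d\}\big). \tag{7}$$
Let $z_1>\dots>z_m$ be the zeros of $P_m$. Then
$$P_m(\xi)=\prod_r\Big(1-\frac{1-\xi}{1-z_r}\Big),\qquad J_m=\sum_r\frac1{1-z_r}.$$
For $\xi\ge z_1$ this gives $0\le P_m(\xi)\le e^{-J_m(1-\xi)}$. Setting $\lambda=J_m(1-z_1)\ge1$, it also gives $0\le P_m'(z_1)\le e^{1-\lambda}/(1-z_1)$.

For $0\le\xi\le z_1$ we use Sonin's function [21],
$$S=P_m^2+\frac{(1-\xi^2)(P_m')^2}{(d-1)J_m}.$$
By (5), $S'=2(d-2)\xi(P_m')^2/((d-1)J_m)\ge0$ on $[0,1]$. Therefore
$$P_m(\xi)^2\le S(z_1)\le\frac{2e^{2-2\lambda}}{(d-1)\lambda}\le e^{-2\lambda}.$$

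It remains to bound $\lambda$ from below. By (4), the zeros are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{p_{r-1}q_r}$, $1\le r<m$. We have
$$4p_{r-1}q_r=1-\frac{(d-2)(d-4)}{(2r+d-4)(2r+d-2)}.$$
Bounding eigenvalues by row sums gives $1-z_1^2\ge(d-2)(d-4)/(2m+d)^2$. So $\lambda\ge c\,md/(m+d)$, which proves (7).

*Step 2: polynomial approximation in the degree.* Assume $\|\nu\|=1$. Choose an integer $1\le M\le C\log(1/\varepsilon)$ with $(52M+1)e^{-M}\le\varepsilon^2$, and put $n=26M$. The hypothesis on $d$ lets us assume $d\ge\max(16,M/c_0)$. If $k\le\max(104,2/c_0)M$, the term $m=k$ alone proves the proposition, so assume that $k$ is larger.

We show that for each $\xi\in[0,1]$ there is a real polynomial $W_\xi$ of degree at most $n$ with
$$|P_m(\xi)-W_\xi(m)|\le e^{-M}\quad\text{for all integers }m\in[k/2,3k/2]. \tag{8}$$
If $J_k(1-\xi)\ge4M$, then $W_\xi=0$ works by (7), because $J_m\ge J_k/4$.

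Otherwise write $\xi=\cos\theta$. Since $J_k\ge k\geq 104M$, we have $\xi\ge\frac12$ and $\tan^2\theta\le32M/J_k$. Using the principal logarithm, define
$$\psi(z)=\mathbb E(\cos\theta+\mathrm iZ\sin\theta)^z .$$
This function is entire and real on the real axis, and $\psi(m)=P_m(\xi)$ by (6). The base has modulus at most 1 and argument at most $|Z|\tan\theta$ in absolute value. On the disc $|z-k|\le k$, therefore,
$$|\psi(z)|\le\mathbb Ee^{k|Z|\tan\theta}\le2\exp\frac{k^2\tan^2\theta}{2(d-1)}\le2e^{16M}.$$
By Cauchy's estimates, the degree-$n$ Taylor polynomial of $\psi$ at $k$ has error at most $2e^{16M}2^{-n}\le e^{-M}$ on $|z-k|\le k/2$. This proves (8).

Let $I$ be the set of integers in $[k/2,3k/2]$ with the parity of $k$. For $m\in I$, parity extends (8) to negative $\xi$. Integrating against $\nu\otimes\nu$ gives a polynomial $W$ of degree at most $n$ with
$$|P_m[\nu]-W(m)|\le e^{-M}\qquad(m\in I).$$

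*Step 3: a discrete Nikolskii-type inequality.* Let $\ell_r$ be the Lagrange basis for the $2n$ nodes $-n+1,\dots,n$, so that
$$|\ell_r(t)|=\frac{\prod_{s\ne r}|t-s|}{(n+r-1)!\,(n-r)!}.$$
For $t\in[0,1]$ and $r\ge1$, the numerator is largest and the denominator smallest at $r=1$. Hence
$$|\ell_r(t)|\le\ell_1(t)=t\prod_{s=2}^n\Big(1+\frac{t(1-t)}{s(s-1)}\Big)\le te^{1-t}\le1 .$$
By symmetry, $|\ell_r(t)|\le1$ for $r\le0$ as well.

Let $h=\lfloor k/(4n)\rfloor\ge k/(8n)$. For $a=0,\dots,h-1$, the sets
$$I_a=\{k+2(sh-a):-n<s\le n\}$$
are disjoint subsets of $I$, and $k$ lies in the central cell of each. Interpolating $W$ from $I_a$ and using $P_m[\nu]\ge0$ gives
$$P_k[\nu]\le e^{-M}+\sum_{m\in I_a}|W(m)|\le(2n+1)e^{-M}+\sum_{m\in I_a}P_m[\nu].$$
Averaging over $a$ completes the proof. $\square$

Networks control Taylor coefficients, not harmonic ones. To pass between the two, write $\xi^j=\sum_mc_{j,m}P_m$.

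**Proposition 2.** For $d\ge3$, all $c_{j,m}$ are nonnegative, and for every $m\ge1$,
$$\sum_{J_m/8\le j\le32J_m}c_{j,m}\ge\frac{J_m}{16m}.$$

**Proof.** By (4), $c_{j,m}=\Pr(X_j=m)$, where $X_0=0$ and $X$ moves from $r$ to $r+1$ or $r-1$ with probabilities $p_r$ and $q_r$. Differentiating (4) at $\xi=1$ shows that $J_{X_j}-j$ is a martingale. Let $\tau_m$ be the hitting time of $m$. Optional stopping gives $\Pr(\tau_m\le t)\le t/J_m$ and $\mathbb E\tau_m\le J_m$. Since $J_{2m}\le4J_m$,
$$\Pr(\tau_m<J_m/8)\le\tfrac18,\qquad\Pr(\tau_{2m}>32J_m)\le\tfrac18 .$$

The number of visits to $m$ before $\tau_{2m}$ is geometric on $\{1,2,\dots\}$. By the gambler's ruin formula, its mean is
$$V=\frac1{p_m}\sum_{s=0}^{m-1}\prod_{r=1}^s\frac{q_{m+r}}{p_{m+r}}\ge\sum_{s=0}^{m-1}\Big(\frac m{m+d-2}\Big)^s\ge\frac{m+d-2}{2(d-2)}\ge\frac{J_m}{2m}.$$
It exceeds $V/2$ with probability $(1-1/V)^{\lfloor V/2\rfloor}\ge\frac12$. So with probability at least $\frac14$, the walk visits $m$ at least $V/2$ times during $[J_m/8,32J_m]$. The expected number of such visits is at least $V/8$. $\square$

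We write $[\xi^j]F$ for the $j$-th Taylor coefficient of $F$.

**Proposition 3.** The kernels $R_L$ have nonnegative coefficients summing to 1, and:

(a) $[\xi^j]R_L\ge c/j$ whenever $L\ge2$ and $L^2/128\le j\le128L^2$;

(b) $[\xi^j]R_L\le C/j$ for all $L,j\ge1$;

(c) $R_L(\xi)\to\frac14$ as $L\to\infty$, for each fixed $\xi\in(-1,1)$.

Part (c) is known [14]. Appendix A proves all three parts.

### 2.3 ReLU kernels are nearly optimal

For $J\ge0$, let $L(J)$ be the least $L\in\{2,4,8,\dots\}$ with $L^2>J$.

**Theorem 1** (Every invariant kernel is nearly dominated by a ReLU kernel). Let $0<\varepsilon\le\frac12$. Let $K$ be either an FCN kernel in any dimension, or an invariant kernel in dimension $d\ge C\log(1/\varepsilon)$. Then there is a ReLU kernel $R$ such that
$$K[\nu]\le C\log(1/\varepsilon)\,R[\nu]+\varepsilon^2\|\nu\|^2\quad\text{for all }\nu. \tag{9}$$
Consequently, for every $f$ of finite $K$-norm there is a $g$ with
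$$\sup_x|f(x)-g(x)|\le\varepsilon\|f\|_K,\qquad\|g\|_R^2\le C\log(1/\varepsilon)\,\|f\|_K^2 .$$

**Proof.** First take $K=P_k$ with $k\ge1$, and let $L=L(J_k)$, so that $L^2/4\le J_k<L^2$. For $m\in[k/2,3k/2]$ we have $J_k/4\le J_m\le9J_k/4$. The window of Proposition 2 therefore lies inside that of Proposition 3(a). So the coefficient of $P_m$ in $R_L$ is
$$\sum_jc_{j,m}\,[\xi^j]R_L\ge\frac{J_m}{16m}\cdot\frac c{32J_m}\ge\frac{c'}k .$$
Proposition 1, applied with $\varepsilon/2$, now gives
$$P_k[\nu]\le C\log(1/\varepsilon)\,R_{L(J_k)}[\nu]+\tfrac14\varepsilon^2\|\nu\|^2. \tag{10}$$
This also holds for $k=0$, because $R_2$ has a positive constant term.

Next take $K=\xi^k$ in any dimension. Regard $\nu$ as a measure on a larger sphere, and let the dimension of that sphere tend to infinity in (10). Then $P_k\to\xi^k$ by (6) and $J_k\downarrow k$, while $R_L[\nu]$ does not change. Hence
$$\xi^k[\nu]\le C\log(1/\varepsilon)\,R_{L(k)}[\nu]+\tfrac14\varepsilon^2\|\nu\|^2. \tag{11}$$

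For general $K$, discard a tail of its expansion with total coefficient at most $\varepsilon^2/2$. This changes $K[\nu]$ by at most $\varepsilon^2\|\nu\|^2/2$. Summing (10) or (11) against the remaining coefficients gives (9).

For the last statement, let $\|f\|_K=1$ and $B=C\log(1/\varepsilon)$. By (1) and (9),
$$\nu(f)\le\sqrt{B\,R[\nu]}+\varepsilon\|\nu\| .$$
For measures on a finite set $X$, the right side is the support function of the compact convex set
$$\{g|_X:\|g\|_R^2\le B\}+[-\varepsilon,\varepsilon]^X .$$
So this set contains $f|_X$. The ball $\{\|g\|_R^2\le B\}$ is weakly compact, and each condition $|g(x)-f(x)|\le\varepsilon$ is weakly closed. We have satisfied every finite family of these conditions, so one $g$ satisfies them all. $\square$

Some condition on the dimension is needed for kernels that are not FCN kernels. On the circle, $\cos k\theta$ has norm 1 for the kernel $\cos k(\theta-\theta')$. By unimodality of the binomial distribution, the $k$-th Fourier coefficient of every FCN kernel is at most $1/(k+1)$. Approximating $\cos k\theta$ within $\frac14$ thus costs squared norm at least $k/16$.

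We now turn to learning. Let $\bar g$ be the average of the iterates $g_0,\dots,g_{N-1}$ of SGD with kernel $R$ and step size $\varepsilon/8$, run on independent examples.

**Theorem 2** (ReLU networks learn what other kernels learn). Let $T\ge1$, $0<\varepsilon\le\frac12$ and $N\ge C\varepsilon^{-2}T\log(T/\varepsilon)$. In each case below there is a ReLU kernel $R$, depending only on $K$, $T$ and $\varepsilon$, for which the bound holds on every task.

(a) If $K$ is an FCN kernel, or if $K$ is invariant and $d\ge C\log(T/\varepsilon)$, then
$$\mathbb E\,\mathcal E(\bar g)\le\inf_{\|f\|_K^2\le T}\mathcal E(f)+\varepsilon .$$

(b) If $K$ is an arbitrary kernel, $d\ge C\log(T/\varepsilon)$, and $Q$ is a uniformly random orthogonal matrix, then
$$\mathbb E\,\mathcal E(\bar g)\le\mathbb E_Q\inf_{\|f\|_K^2\le T}\mathcal E(f\circ Q)+\varepsilon .$$

By (2), the infima cover everything that $K$ can reach in $T$ steps. In (b), $\mathcal E(f\circ Q)$ is the error of $f$ on the task with inputs rotated by $Q$.

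**Proof.** (a) Fix $f$ with $\|f\|_K^2\le T$. Since the zero function is allowed, we may assume $\mathcal E(f)\le1$. Theorem 1 with accuracy $\varepsilon/(12\sqrt T)$ gives $g$ with
$$\mathcal E(g)\le\mathcal E(f)+\varepsilon/4,\qquad\|g\|_R^2\le CT\log(T/\varepsilon).$$
Put $r_t=y_t-g_t(x_t)$ and $r_t^*=y_t-g(x_t)$. Then
$$\|g_{t+1}-g\|_R^2-\|g_t-g\|_R^2\le2\eta r_t(r_t^*-r_t)+\eta^2r_t^2\le\eta(r_t^*)^2-\eta(1-\eta)r_t^2 .$$
Summing, taking expectations and using convexity gives
$$(1-\eta)\,\mathbb E\,\mathcal E(\bar g)\le\mathcal E(g)+\frac{\|g\|_R^2}{\eta N}. \tag{12}$$
With $\eta=\varepsilon/8$, the right side is at most $\mathcal E(f)+\varepsilon/2$, and (a) follows.

(b) The kernel $\bar K(x,x')=\mathbb E_QK(Qx,Qx')$ is invariant. For each $Q$ choose a near-minimizer $f_Q$. To make the choice measurable, take the first suitable element of a countable dense subset of the ball. Let $\bar f(x)=\mathbb E_Qf_Q(Qx)$. By (1) and Jensen's inequality,
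$$\nu(\bar f)^2\le\mathbb E_Q\,\nu(f_Q\circ Q)^2\le T\bar K[\nu],$$
so $\|\bar f\|_{\bar K}^2\le T$. By convexity, $\mathcal E(\bar f)\le\mathbb E_Q\mathcal E(f_Q\circ Q)$. Now apply (a) to $\bar K$. $\square$

### 2.4 Choosing the depths

The proof of Theorem 1 gives an explicit recipe.

**Algorithm 1: A ReLU network that competes with $K=\sum_k a_k\xi^k$.**

1. Discard a tail of the series with total coefficient at most $\varepsilon^2/2$.
2. For $L=2,4,8,\dots$, let $w_L$ be the sum of the remaining $a_k$ with $L(k)=L$.
3. Add up plain ReLU networks of these depths, with output multipliers $\sqrt{w_L/(L+1)}$.

For $K=\sum_k b_kP_k$, use $b_k$ and $L(J_k)$ instead. The recipe keeps only the total coefficient between consecutive powers of 4. All finer structure in a designed kernel is worth at most a logarithm.

At the price of a second logarithm, no tuning is needed.

**Corollary 1** (One network against all competitors). Let $D\ge2$, and let $R$ be the uniform average of $R_2,R_4,R_8,\dots,R_{L(D)}$. The conclusions of Theorem 1 hold for this fixed $R$, with $C\log D\cdot\log(1/\varepsilon)$ in place of $C\log(1/\varepsilon)$, against every FCN kernel of degree at most $D$. On the cube $\{\pm d^{-1/2}\}^d$, they hold against all FCN kernels once $D\ge1+d\log(2/\varepsilon)$.

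**Proof.** There are $O(\log D)$ branches, so $R_{L(k)}[\nu]\le C\log D\cdot R[\nu]$ for $k\le D$. Insert this in (11) and sum.

On the cube, either $\xi=\pm1$ or $|\xi|\le1-2/d$. For $k>D$, replace $\xi^k$ by whichever of $\xi^{D-1},\xi^D$ has the same parity. This changes its values by at most $\varepsilon^2/4$, and the first case applies. $\square$

This $R$ is itself an FCN kernel, so [1] turns it into a single activation function. One shallow network is then within these two logarithms of all the competitors above.

## 3 Explicit Tasks

### 3.1 The logarithm is necessary

**Theorem 3** (A designed activation function can gain a factor $\log T$). For every sufficiently large $T$ there are a task and an FCN kernel $K$ such that:

- $T$ steps of averaged SGD with $K$ reach expected test error at most $0.01$;
- for every ReLU kernel $R$, each $g$ with $\mathcal E(g)\le0.4$ has $\|g\|_R^2\ge cT\log T$.

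In particular, SGD with any ReLU kernel needs at least $cT\log T$ steps to reach error $0.4$.

We take $K=\xi^{k+1}$, the normalized kernel of a shallow network with a Hermite polynomial activation [1, 4]. The task contains points with label 0 that prevent any use of lower degrees. Higher degrees are geometrically expensive. So the learner must use degrees near $k$, where every ReLU kernel has coefficients $O(1/k)$.

**Proof.** Let $k\ge2$. We first work with points $u=(s_1,s_2,v_1,v_2)$ in the unit ball of $\mathbb R^4$, where FCN kernels are defined by their series.

*Step 1: reading coefficients from values.* Consider the Lagrange basis for $n+1$ equally spaced nodes spanning $[-1,1]$. The coefficients of its $r$-th polynomial are at most $n^n/(r!(n-r)!)$ in absolute value, and these bounds sum to at most $(2e)^n$. After rescaling, for each $a\le n$ we obtain a measure on $[-\rho,\rho]$, of total variation at most $(2e)^n\rho^{-a}$, that returns the $a$-th coefficient of every polynomial of degree at most $n$.

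Take $n=3k$ and $\rho=(2e)^{-9}/64$. For $0\le a<k$, a product of three such measures gives a measure $\sigma_a$ on $[-\rho,\rho]^3$ with
$$\|\sigma_a\|\le\Lambda:=(2e)^{9k}\rho^{-2k}.$$
It returns the coefficient of $s_1^as_2^kt$ in every polynomial of degree at most $n$ in each of $s_1,s_2,t$. Define
$$\Phi(s_1,s_2,t)=(s_1,\ s_2,\ ts_2^k,\ ts_1^k),$$
and let $\sigma$ be the image under $\Phi$ of $\sum_{a<k}2^{-a}\sigma_a$. Then $\|\sigma\|\le2\Lambda$.

Let $G(u)=\langle A,u^{\otimes j}\rangle$ for a tensor $A$ of Euclidean norm 1. Then $|G|\le1$ on the complex unit ball. Let $G_a$ be the coefficient of $v_1s_1^a$ in $G$. It vanishes unless $a=j-1$, and $|G_{j-1}|\le\sqrt j$.

For $a<k$, the only monomial that $\Phi$ turns into $s_1^as_2^kt$ is $v_1s_1^a$. Also $|G\circ\Phi|\le1$ on the polydisc of radius $\frac12$. By Cauchy's estimates, the terms of $G\circ\Phi$ with some exponent above $n$ total at most $12(2\rho)^n$ on $[-\rho,\rho]^3$. Since $\Lambda(2\rho)^n=8^{-k}$,
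$$\Big|\sigma(G)-\sum_{a<k}2^{-a}G_a\Big|\le24\cdot8^{-k}. \tag{13}$$
Taking $G=v_1$ shows that $\sigma\ne0$.

*Step 2: a measure that ReLU kernels barely detect.* Put $\gamma=1/(20\Lambda)$, $u_\pm=(\frac12,0,\pm\gamma,0)$, and
$$\nu=\tfrac12(\delta_{u_+}-\delta_{u_-})-\gamma\sigma .$$
Cauchy's estimates in $v_1$ give
$$\frac{G(u_+)-G(u_-)}{2\gamma}=\sum_{a\ge0}2^{-a}G_a+O(\gamma^2).$$
Together with (13) and $\gamma^2\le 8^{-k}$, this yields
$$|\nu(G)|\le\gamma\big(\sqrt j\,2^{1-j}\,\mathbf 1_{j>k}+C8^{-k}\big).$$
The supremum of $\nu(G)^2$ over $A$ is $\xi^j[\nu]$. The coefficients of a ReLU kernel $R$ sum to at most 1 and obey Proposition 3(b), so
$$R[\nu]\le C\gamma^2\Big(\sum_{j>k}4^{-j}+64^{-k}\Big)\le C\gamma^24^{-k}.$$

Now let $f(u)=2^k\gamma^{-1}(v_1s_1^k-v_2s_2^k)$. Then $f(u_\pm)=\pm1$ and $f\circ\Phi=0$. Representing $f$ by a symmetric tensor gives
$$\|f\|_K^2\le B_k:=\frac{2\cdot4^k}{(k+1)\gamma^2},\qquad\text{while}\qquad R[\nu]\le\frac C{kB_k}.$$

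*Step 3: the task.* Draw $u=u_+$ or $u=u_-$ with probability $\frac14$ each, and otherwise draw $u$ from $|\sigma|/\|\sigma\|$. Independently, draw $e$ uniformly from $\lceil kB_k\rceil$ orthonormal vectors in new coordinates. Set
$$x=\big(u,\sqrt{1-|u|^2}\,e\big),\qquad y=f(u)\in\{-1,0,1\}.$$
Lift $\nu$ to a measure $\tilde\nu$ on the sphere in the same way. Inner products are unchanged unless two points share the same $e$, so
$$R[\tilde\nu]\le R[\nu]+\frac{\|\nu\|^2}{kB_k}\le\frac C{kB_k}.$$

The function $f$ has zero error and squared $K$-norm at most $B_k$ on the sphere. Inequality (12) holds for any kernel. With $\eta=\frac12$, it shows that $400B_k$ steps with $K$ suffice for error $0.01$.

Relative to the input distribution, $\tilde\nu$ has density $\pm2$ where $y=\pm1$, and density at most $0.2$ in absolute value elsewhere. Also $\tilde\nu(f)=1$. By Cauchy–Schwarz,
$$(1-\tilde\nu(g))^2\le2.02\,\mathcal E(g).$$
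So $\mathcal E(g)\le0.4$ forces $\tilde\nu(g)\ge0.1$, and (1) gives $\|g\|_R^2\ge ckB_k$.

Finally, $B_k=800A_0^k/(k+1)$ with $A_0=4(2e)^{18}\rho^{-4}$. The largest $k$ with $400B_k\le T$ has $B_k\ge cT$ and $k\ge c\log T$. $\square$

### 3.2 Depth and several branches are necessary

Algorithm 1 uses depth of order $\sqrt D$ against a kernel of degree $D$, and it uses more than one depth. Neither feature can be removed.

**Proposition 4.** Let $D\ge2$ be an integer.

(a) There is a task that $\xi^D$ fits exactly at squared norm at most 4, while a ReLU kernel with all depths at most $L$ needs squared norm $c\sqrt D/L$ to reach error $\frac14$.

(b) There is a task that $(\xi+\xi^D)/2$ fits exactly at squared norm at most 12, while the squared norm that the best single $R_L$ needs for error $\frac18$ tends to infinity with $D$.

**Proof.** For a task with labels $\pm1$, define $\nu$ by $\nu(g)=\mathbb E[yg(x)]$. Error at most $\frac14$ forces $\nu(g)\ge\frac12$, and hence $\|g\|_R^2\ge1/(4R[\nu])$.

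(a) Take two equally likely points with opposite labels and inner product $\cos\theta=1-1/D$. Their minimum-norm interpolant for $\xi^D$ has squared norm $2/(1-\cos^D\theta)<4$. Since $\kappa_l(\xi)\ge\xi$ and $\kappa'$ is increasing, (3) gives $R_L(\cos\theta)\ge(1-\theta/\pi)^L\cos\theta$. So $R[\nu]\le CL/\sqrt D$.

(b) Mix this task equally with a second one in orthogonal coordinates. The second has $x=(ye_0+e_r)/\sqrt2$, with $y\in\{\pm1\}$ and $r\in\{1,\dots,D\}$ uniform and independent. A linear function of squared norm 2 fits it. The sum of the two interpolants fits the mixture, at squared norm at most $2(2+4)=12$.

For the second task,
$$R_L[\nu]\le R_L(\tfrac12)-R_L(-\tfrac12)+1/D .$$
By Proposition 3(c), this tends to 0 uniformly over $L\ge D^{1/4}$. For $L\le D^{1/4}$, use (a). Error $\frac18$ on the mixture requires error at most $\frac14$ on both tasks, so the claim follows. $\square$

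## 4 Discussion

At fixed accuracy, the largest factor by which a designed activation function can outpace ReLU networks with tuned depths is of order $\log T$. The shallow networks of [1] reach every FCN kernel by varying the activation function. Deep ReLU networks reach far fewer kernels, yet they lose almost nothing as learners. Depth selects a scale: $L$ layers supply the Taylor degrees of order $L^2$.

Theorem 2(b) also transfers lower bounds. In high dimension, if a task is hard for all ReLU kernels, then a randomly rotated copy is nearly as hard, on average, for every fixed kernel. Larger gains in training time from kernel design must therefore use the coordinates of the data, as convolutional architectures do.

The comparison has limits. It concerns infinite width and the kernel regime. Its budget is the number of SGD steps, or more generally the squared norm, and it does not charge for the cost of a step. It compares errors additively, so it does not rank fast rates as the error tends to zero, and it is weak against ridgeless fits of very large norm. Since we have not optimized the constants, it supports the observation in [1] qualitatively and does not predict the size of the CIFAR-10 gap.

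Two questions remain open. The first is how much activation design can gain within a fixed convolutional architecture, where the losses from different patches might multiply. The second is how wide the ReLU networks must be for Theorem 2 to survive at finite width.

## Supplemental Material

## A Proof of Proposition 3

We have $\kappa(0)=1/\pi$, $\kappa'(0)=\frac12$, $\kappa(1)=\kappa'(1)=1$, and $\kappa''(\xi)=1/(\pi\sqrt{1-\xi^2})$. So $\kappa$ and $\kappa'$ are probability generating functions (PGFs). The same is then true of $\kappa_l$, of $\kappa_l'=\prod_{r<l}\kappa'(\kappa_r)$, and of $R_L$. All of them extend continuously to the closed unit disc. On that disc, $\kappa(\xi)=1$ only at $\xi=1$, and $|1+\kappa(\xi)|\ge2/\pi$.

The $l$-th summand of (3) is
$$\Psi_l=\kappa_l\cdot\kappa_{L-l}'(\kappa_l).$$

**Iteration in the disc.** We use the standard change of variable at a parabolic fixed point. For $|\xi|\le1$ with $\xi\ne1$, let $\omega(\xi)=(1-\xi)^{-1/2}$, taking the principal branch. Then $\operatorname{Re}\omega\ge|\omega|/\sqrt2\ge\frac12$.

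Put $\beta=\sqrt2/(3\pi)$. Integrating $\kappa''$ from 1 gives, near $\xi=1$,
$$\kappa'=1-\frac{3\beta}\omega+O(|\omega|^{-3}),\qquad1-\kappa=\omega^{-2}\Big(1-\frac{2\beta}\omega+O(|\omega|^{-3})\Big).$$
It follows that
$$\omega\circ\kappa=\omega+\beta+O(|\omega|^{-1}),\qquad\kappa'=\Big(\frac\omega{\omega\circ\kappa}\Big)^3\big(1+O(|\omega|^{-2})\big). \tag{14}$$
Away from $\xi=1$, both $|\omega|$ and $|\omega\circ\kappa|$ are bounded above and below. So (14) holds uniformly on the closed disc with 1 removed.

Write $\omega_l=\omega(\kappa_l(\xi))$. Since $\kappa(s)>s$ on $[0,1)$, we have $\kappa_l(0)\to1$. Hence $|1-\kappa_l(\xi)|\le2(1-\kappa_l(0))\to0$ uniformly in $\xi$. By (14), the increments of $\omega_l$ are bounded, and after an absolute number of steps their real parts are at least $\beta/2$. Therefore
$$c(|\omega_0|+l)\le|\omega_l|\le C(|\omega_0|+l). \tag{15}$$
Summing the first estimate of (14) along the orbit, and multiplying the second, gives
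$$\omega_l=\omega_0+\beta l+O(\log(l+2)),\qquad\kappa_l'(\xi)=\Big(\frac{\omega_0}{\omega_l}\Big)^3\big(1+O(|\omega_0|^{-1})\big). \tag{16}$$

**A local limit.** For $j\ge1$, Fourier inversion gives
$$l^2j\,[\xi^j]\kappa_l=\frac1{2\pi}\int_{-\pi l^2}^{\pi l^2}\kappa_l'(e^{\mathrm is/l^2})\,e^{-\mathrm i(j-1)s/l^2}\,ds .$$
By (15) and (16), $\kappa_l'(e^{\mathrm is/l^2})$ is bounded in modulus by the integrable function $C(1+\sqrt{|s|})^{-3}$. It converges pointwise to $(1+\beta\sqrt{-\mathrm is})^{-3}$.

This limit equals $\mathbb Ee^{-\beta\Gamma\sqrt{-\mathrm is}}$, where $\Gamma$ has the gamma distribution with shape 3 and scale 1. It is thus the characteristic function of a mixture of Lévy densities,
$$p(t)=\mathbb E\,\frac{\beta\Gamma}{\sqrt{4\pi t^3}}\,e^{-\beta^2\Gamma^2/(4t)},$$
which is continuous and positive for $t>0$. By dominated convergence,
$$l^2j\,[\xi^j]\kappa_l-p\big((j-1)/l^2\big)\to0$$
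uniformly in $j\geq 2$. So for all large $l$,
$$[\xi^j]\kappa_l\ge\frac c{l^2j}\qquad\text{whenever }\tfrac1{32}\le j/l^2\le2048. \tag{17}$$

**Part (a).** Let $L$ be large and $L/4\le l\le L/2$. Put $m=L-l$, $q=\kappa_l(0)$ and $F(z)=z\kappa_m'(z)$. Then $\Psi_l=F\circ\kappa_l$. All coefficients are nonnegative, so expanding $F$ around $q$ gives
$$[\xi^j]\Psi_l\ge F'(q)\,[\xi^j]\kappa_l\qquad(j\ge1).$$

On $[0,1)$ we have $0<\kappa'\le1$, and $\kappa''$ is increasing. Differentiating $\kappa_m'=\prod_{r<m}\kappa'(\kappa_r)$ therefore gives
$$F'(q)\ge q\,\kappa_m''(q)\ge q\,m\,\kappa''(q)\,\kappa_m'(q)^2 .$$
By (15), $\omega(q)$ is of order $l$, so $\kappa''(q)\ge cl$. By (15) and (16) with starting point $q$, and since $m\le3l$, we have $\kappa_m'(q)\ge c$. Also $q\ge1/\pi$. Hence $F'(q)\ge cL^2$.

By (17), $[\xi^j]\Psi_l\ge c/j$ throughout the window in (a). This holds for a constant fraction of the summands in (3), which proves (a) for all large $L$.

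Only finitely many pairs $(L,j)$ remain, so it suffices to show that all coefficients of $R_L$ are positive for $L\ge2$. Coefficientwise, $\kappa_2\ge\kappa^2/(2\pi)$ and $\kappa_{l+1}\ge\kappa_l/2$. The square $\kappa^2$ has all coefficients positive, because the linear coefficient and all even coefficients of $\kappa$ are positive. Since $R_L$ contains the term $\kappa_L/(L+1)$, (a) follows.

**Part (b).** We claim that every coefficient of $(\kappa'\circ\kappa_r)'$ is at most $C/(r+1)$. For $r=0$ this follows from the formula for $\kappa''$.

For $r\ge1$, the bound $|1+\kappa_r|\ge2/\pi$ gives $|\kappa''(\kappa_r)|\le C|\omega_r|$. At a point of the open disc with argument $t\in[-\pi,\pi]$, we have $|\omega_0|\le C|t|^{-1/2}$. So by (15) and (16),
$$|(\kappa'\circ\kappa_r)'|\le\frac{C|\omega_0|^3}{(|\omega_0|+r)^2}\le C\min\big(|t|^{-1/2},\ r^{-2}|t|^{-3/2}\big).$$
The right side has integral at most $C/r$. Cauchy's formula on circles with radius tending to 1 proves the claim.

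By the product rule, $\Psi_l'$ is the sum of $\kappa_l'$ and the series $(\kappa'\circ\kappa_r)'$ for $l\le r<L$, each multiplied by a PGF. Multiplying by a PGF cannot increase the supremum of the coefficients. The index $r$ occurs for $r+1$ values of $l$, so
$$j\,[\xi^j]R_L\le1+\frac1{L+1}\sum_{r=0}^{L-1}(r+1)\frac C{r+1}\le1+C .$$

**Part (c).** Fix $\xi\in(-1,1)$. By (16), applied first at $\xi$ and then at $\kappa_l(\xi)$, we have $\Psi_l(\xi)=(l/L)^3(1+o(1))$ as $l\to\infty$, uniformly in $L\ge l$. Since $|\Psi_l|\le1$, it follows that $R_L(\xi)\to\int_0^1s^3\,ds=\frac14$. $\square$
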